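\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\title[Bipartite rigidity needs exponential spread]{Realizing the $2$-associahedron via bipartite rigidity takes exponential spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OvAss}[2]{\overline{\mathcal{A}\mathit{ss}}_{#1}(#2)}

\begin{document}

\begin{abstract}
Let $\OvAss2n$ be the simplicial sphere whose facets are the $2$-triangulations of the $n$-gon. Crespo Ruiz conjectured that the bipartite rigidity matrix of any two increasing sequences of parameters realizes it as a complete fan.

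We ask how unevenly spaced the parameters have to be, and show that the least possible ratio between their range and their smallest gap is $2^{\Theta(n)}$. In particular, the conjecture is false. For $n=13$ there is an ordered position in which a bipartized $2$-triangulation is dependent, and equispaced parameters fail for all $n\ge 23$. On the other hand, for every $n$ the fan is realized whenever each gap is at least $50$ times the next one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{$k$-triangulation} of the convex $n$-gon is a maximal set of edges among which no $k+1$ cross pairwise. Once the edges common to all of them are discarded, the $k$-triangulations are the facets of a sphere $\OvAss kn$ of dimension $k(n-2k-1)-1$, called the \emph{multiassociahedron} or \emph{$k$-associahedron} \cite{Jonsson,KnuMil,Stump}. Jonsson's question of whether this sphere is polytopal has led to several attempts to realize it at least as a complete fan.

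For $k=2$, Manneville \cite{Manneville} found fans for $n\le 13$, and Crespo Ruiz and Santos \cite{CreSan:Multi} found polytopes for $n\le 10$. The latter take as rays the rows of a rigidity matrix in dimension $2k$. Crespo Ruiz \cite{Crespo} then halved the dimension. He turns each $k$-triangulation into a bipartite graph with $n-k-1$ vertices on each side and uses bipartite hyperconnectivity \cite{Kalai,KNN} in dimension $k$, with points on the moment curve. He shows that this fails for $k\ge3$ and large $n$, and leaves $k=2$ as the main open case.

For $k=2$ the construction depends on an \emph{ordered position}, that is, on real parameters
\[
t_1<\dots<t_{n-3},\qquad t'_1<\dots<t'_{n-3}.
\]
It is proved in \cite{Crespo} that bipartized $2$-triangulations are bases for generic parameters, and checked by computer that the \emph{standard position} $t_i=t'_i=i$ gives a fan for $n\le13$. Conjectures~1.11 and~1.12 of that paper predict that the spacing of the parameters is irrelevant. The first says that bipartized $2$-triangulations are always bases, and the second that every ordered position gives a fan.

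\subsection*{Summary of methods and results}
We look at the spacing quantitatively. The \emph{spread} of a finite monotone sequence is the distance between its extreme terms divided by the smallest gap between consecutive terms. The spread of an ordered position is the larger of the spreads of its two sequences. Our question is: \emph{how small can the spread of a position realizing $\OvAss2n$ be?} The conjectures would give the answer $n-4$. The true answer is exponential.

\begin{theorem}\label{thm:main}
For $n\ge6$, let $\Delta(n)$ be the infimum of the spreads of the ordered positions that realize $\OvAss2n$ as a complete fan. Then
\[
2^{(n-15)/11}\le \Delta(n)\le 50^{\,n-4}.
\]
\end{theorem}

This does not depend on how we normalize the points, nor on assuming that they are ordered. Among all configurations of integer vectors in the plane whose bipartite hyperconnectivity matrix realizes the fan, the least possible size of the coordinates is also $2^{\Theta(n)}$ (Corollary~\ref{cor:integer}).

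The lower bound comes from a chain of copies of $K_{3,3}$ that contains no $3$-crossing. Each link of the chain multiplies a stress by a ratio of two gaps, and the fan cannot be realized if the product of these ratios is small. Four links are enough to disprove both conjectures.

\begin{theorem}\label{thm:counter}\leavevmode
\begin{enumerate}
\item Let $n\ge 13$. If $(t_1,\dots,t_9)=(0,1,4,5,12,13,16,17,19)$ and the $t'_i$ are equispaced, then the reduced bipartization of some $2$-triangulation is dependent.
\item The standard position does not realize $\OvAss2n$ as a fan for any $n\ge23$.
\end{enumerate}
\end{theorem}

The upper bound follows from a sufficient condition that does not involve $n$.

\begin{theorem}\label{thm:fifty}
Suppose that, in both sequences of an ordered position, every gap is at least $50$ times the next one. Then the position realizes $\OvAss2n$ as a complete fan.
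\end{theorem}

For example, $t_i=t'_i=-50^{-i}$ works, and its spread is less than $50^{\,n-4}$. By the projective change $t\mapsto-1/t$, the position $t_i=t'_i=50^i$ works too.

Rapidly growing parameters were already used in \cite[Section~5]{Crespo}, for $n=2k+3$ and for $\OvAss2{10}$. Our proof of Theorem~\ref{thm:fifty} has two parts. A lemma on alternating cycles gives a fan for geometric progressions of ratio at least $2n$, whose spread is $n^{\Theta(n)}$. A weighted maximum principle then shows that no $2$-triangulation degenerates while the ratio is lowered to $50$. We have not optimized the constants, and no proof relies on a computer.

\subsection*{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and translates realizability into a statement about the signs of stresses. Section~\ref{sec:obstr} constructs the chains and proves Theorem~\ref{thm:counter} and the lower bound. Section~\ref{sec:real} proves Theorem~\ref{thm:fifty}, and shows that the obstruction disappears for rectangular Ferrers diagrams.

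\section{Bipartized $2$-triangulations and their stresses}\label{sec:prelim}

\subsection{Definition of the vector configuration}
Throughout, $n\ge 6$. We write edges of the $n$-gon as pairs $(i,j)$ with $i<j$. A \emph{$3$-crossing} is a triple of edges $(i_1,j_1),(i_2,j_2),(i_3,j_3)$ with
\[
i_1<i_2<i_3<j_1<j_2<j_3,
\]
and a set of edges is \emph{$3$-free} if it contains no $3$-crossing. Edges of cyclic length at most two are called \emph{short}. They lie in no $3$-crossing. The faces of $\OvAss2n$ are the $3$-free sets of non-short edges, and they form a sphere of dimension $2n-11$ \cite[Theorem~2.2]{Crespo}.

Bipartizing means regarding $(i,j)$ as an edge between a left vertex $i$, which we call a \emph{row}, and a right vertex $j$, which we call a \emph{column}. The \emph{reduced} bipartization keeps only the edges in
\[
E_n=\{(i,j): i<j,\ i\le n-3,\ j\ge4\}.
\]
This discards six short edges. We identify each $2$-triangulation with its intersection with $E_n$, which has $4n-16$ elements.

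In \cite{Crespo} the right vertices are numbered backwards. We keep the labels of the polygon instead, and put $x_i=-t_i$ and $y_j=-t'_{n+1-j}$. Thus an ordered position consists of
\[
x_1>\dots>x_{n-3},\qquad y_4<\dots<y_n .
\]
At each vertex, longer edges lead to larger parameters. Up to a change of coordinates, the row of the rigidity matrix indexed by $(i,j)$ is the vector $v_{ij}$ that has $(1,y_j)$ in the two coordinates of row $i$, has $(1,x_i)$ in the two coordinates of column $j$, and is zero elsewhere. These vectors span a space of dimension at most $4n-16$ \cite[Theorem~3.7]{Crespo}. They also represent bar-and-joint rigidity for points on a parabola \cite[Theorem~1.1]{CreSan:moment}.

A \emph{stress} is a linear dependence among the $v_{ij}$. That is, it is a vector $w\in\R^{E_n}$ such that
\begin{equation}\label{eq:stress}
\sum_j w_{ij}=\sum_j w_{ij}y_j=0\quad\text{for all } i,\qquad
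\sum_i w_{ij}=\sum_i w_{ij}x_i=0\quad\text{for all } j.
\end{equation}
Stresses are not affected by affine changes of either sequence. If $u$ and $\nu$ are affine dependences among the $x_i$ and among the $y_j$ respectively, then $u\otimes\nu$ is a stress, provided that its support lies in $E_n$.

\subsection{Conditions for a complete fan}
A position \emph{realizes} $\OvAss2n$ as a fan if every $2$-triangulation indexes a basis of the span of the $v_{ij}$ and, modulo the span of the short edges, the cones generated by the faces form a complete simplicial fan isomorphic to $\OvAss2n$.

The next lemma is the usual circuit criterion for triangulations of vector configurations \cite[Chapter~4]{triangbook}, adapted to our setting. Call a $3$-crossing \emph{monochromatic} for $w$ if $w$ is positive on all of its edges or negative on all of them.

\begin{lemma}\label{lemma:criterion}
A position realizes $\OvAss2n$ as a fan if and only if every nonzero stress has a monochromatic $3$-crossing.
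\end{lemma}

\begin{proof}
Suppose that we have a fan and that the stress $w$ has no monochromatic $3$-crossing. Then the positive and the negative non-short edges of $w$ are disjoint faces. Their cones are simplicial and meet only at the origin, so both faces are empty. Since the short edges are independent, $w=0$.

Conversely, the condition implies that $2$-triangulations are independent, hence bases. Let $\alpha$ and $\alpha'$ be nonnegative vectors, each supported on a face, with $\sum\alpha_ev_e=\sum\alpha'_ev_e$ modulo short edges. Then $\alpha-\alpha'$ extends to a stress without monochromatic $3$-crossings, so $\alpha=\alpha'$. Hence the radial map from $\OvAss2n$ to the unit sphere of the $(2n-10)$-dimensional quotient is injective. A continuous injection between spheres of the same dimension is onto.
\end{proof}

The following continuity principle is observed in \cite{Crespo}, after Conjecture~1.12.

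\begin{lemma}\label{lemma:cont}
Suppose that all $2$-triangulations are bases at every point of a path of ordered positions. If one point of the path realizes $\OvAss2n$ as a fan, then all of them do.
\end{lemma}

\begin{proof}
Use a fixed $2$-triangulation to identify all the quotient spaces with $\R^{2n-10}$. The determinants of the facets do not change sign along the path, so the cones of adjacent facets stay on opposite sides of their common wall. The radial maps are homotopic, so they all have degree $\pm1$. All facets contribute to the degree with the same sign, so a generic point lies in exactly one cone. These two properties characterize complete fans \cite[Corollary~4.5.20]{triangbook}.
\end{proof}

\section{Obstructions to realizability}\label{sec:obstr}

\subsection{Chains}
In \cite[Section~3.2]{Crespo} it is shown that the graph of the cube becomes dependent when two cross-ratios coincide, and this gives the obstruction for $k\ge3$. The following graphs play the same role for $k=2$.

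\begin{definition}\label{def:chain}
Let $L\ge2$ be even. A \emph{chain} of length $L$ consists of rows $i_1<\dots<i_{2L+1}$ and columns $c_1<\dots<c_L<P<Q<R$ such that
\[
i_{2l+1}<c_l\quad(1\le l\le L),\qquad c_l\le i_{2l+2}\quad(1\le l<L).
\]
Write $[s,j]$ for the edge $(i_s,j)$. The graph $\Gamma$ of the chain has the edges
\begin{align*}
&[s,c_l]\ \text{ for } s\in\{2l-1,2l,2l+1\}, &&[s,P]\ \text{ for } s\notin\{1,2L\},\\
&[s,Q]\ \text{ for } s\in\{1,2,2L,2L+1\}, &&[s,R]\ \text{ for $s=1$ and for $s$ even}.
\end{align*}
\end{definition}

\begin{lemma}\label{lemma:free}
Every $3$-crossing in $\Gamma\cup\{[3,Q]\}$ contains both $[2,P]$ and $[3,Q]$. In particular, $\Gamma$ is $3$-free.
\end{lemma}

\begin{proof}
Let $[s_1,j_1],[s_2,j_2],[s_3,j_3]$ be a $3$-crossing with $s_1<s_2<s_3$. Then $j_1\le P$.

Suppose that $j_1=c_l$. Then $s_1\ge 2l-1$, and $i_{s_3}<c_l$ gives $s_3\le2l+1$. So $s_2=2l$ and $s_3=2l+1$. If $l=L$ we need $j_2\ge Q$ and $j_3=R$, but $[2L+1,R]$ is not an edge. If $l<L$ then $j_2\ge P$, and the only edge $[2l+1,j_3]$ with $j_3>P$ is $[3,Q]$. Hence $l=1$ and $j_2=P$.

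Suppose that $j_1=P$. Then $j_2=Q$ and $j_3=R$, so $2\le s_1<s_2<s_3\le 2L$. This forces $s_2=3$ and $s_1=2$.
\end{proof}

Given a chain and an ordered position, define
\[
d_s=x_{i_s}-x_{i_{s+1}},\qquad D_s=x_{i_2}-x_{i_s},\qquad
g_0=1,\qquad g_l=\frac{d_1d_3\cdots d_{2l-1}}{d_2d_4\cdots d_{2l}},
\]
\[
\rho_l=\frac{y_R-y_{c_l}}{y_P-y_{c_l}}>1,\qquad \theta=\frac{y_R-y_Q}{y_Q-y_P}>0,
\]
and
\begin{equation}\label{eq:S}
S=\rho_L(g_{L-1}+g_L)D_{2L}+\theta g_LD_{2L+1}.
\end{equation}

\begin{theorem}\label{thm:chain}
If $S\le\rho_1d_1$ for some chain, then the position does not realize $\OvAss2n$ as a fan. If $S=\rho_1d_1$, then the graph of the chain is dependent.
\end{theorem}

\begin{proof}
Consider the following affine dependences:
\begin{align*}
u^l&=(-1)^{l-1}(g_{l-1},\,-g_{l-1}-g_l,\,g_l) &&\text{on the rows } i_{2l-1},i_{2l},i_{2l+1},\\
\nu^l&=(\rho_l-1,\,-\rho_l,\,1) &&\text{on the columns } c_l,P,R,\\
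\nu&=(1,\,-1-1/\theta,\,1/\theta) &&\text{on the columns } P,Q,R.
\end{align*}
Put
\[
z=\frac{\rho_1d_1-S}{d_2(\theta+\rho_1)}\ge0,\qquad \lambda=1-\frac z{g_1}.
\]
Define a vector $u$ on the rows $i_s$ with $s\in\{1,2,3,2L,2L+1\}$ by
\[
u_1=\lambda\rho_1,\qquad u_3=\theta z,\qquad u_{2L}=\rho_L(g_{L-1}+g_L),\qquad u_{2L+1}=\theta g_L,
\]
with $u_2$ chosen so that the entries add up to zero. It is an affine dependence, because
\[
\sum_su_sD_s=-\lambda\rho_1d_1+\theta zd_2+S=S-\rho_1d_1+zd_2(\rho_1+\theta)=0 .
\]
Hence
\[
w=\lambda\,u^1\otimes\nu^1+\sum_{l=2}^Lu^l\otimes\nu^l+u\otimes\nu
\]
is a stress. It is nonzero on column $c_L$.

The edges outside $\Gamma\cup\{[3,Q]\}$ that occur in some summand are $[1,P]$, $[2L,P]$ and $[2l+1,R]$ for $1\le l\le L$. All of them cancel:
\begin{align*}
w[1,P]&=-\lambda\rho_1+u_1=0, & w[2L,P]&=-\rho_L(g_{L-1}+g_L)+u_{2L}=0,\\
w[3,R]&=\lambda g_1-g_1+z=0, & w[2L+1,R]&=-g_L+u_{2L+1}/\theta=0,
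\end{align*}
and $w[2l+1,R]=(-1)^{l-1}g_l+(-1)^lg_l=0$ for $1<l<L$. The two equations on the right use that $L$ is even.

Next, $w[3,Q]=-(\theta+1)z\le0$. Solving $\sum_su_s(D_s-d_2)=0$ for $u_2$ gives
\[
w[2,P]=\lambda\rho_1(1+g_1)+u_2=\frac{u_{2L}(D_{2L}-d_2)+u_{2L+1}(D_{2L+1}-d_2)}{d_2}>0 .
\]
By Lemma~\ref{lemma:free}, $w$ has no monochromatic $3$-crossing, so Lemma~\ref{lemma:criterion} rules out a fan. If $S=\rho_1d_1$ then $z=0$, and $w$ is supported on $\Gamma$.
\end{proof}

\subsection{Two explicit positions}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In both parts we may assume $y_j=j$, and we use a chain of length four.

For (1), take the rows $1,\dots,9$ and the columns $4,6,8,10,11,12,13$. Then $(d_1,\dots,d_8)=(1,3,1,7,1,3,1,2)$, so $g_3=1/63$, $g_4=1/126$, $D_8=16$ and $D_9=18$. Also $\rho_1=9/7$, $\rho_4=3$ and $\theta=1$. Therefore
\[
S=\frac{3\cdot3\cdot16+18}{126}=\frac97=\rho_1d_1 .
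\]
So $\Gamma$ is dependent, and by Lemma~\ref{lemma:free} it is contained in a $2$-triangulation. Table~\ref{table} displays a multiple of the stress, for which \eqref{eq:stress} can be checked directly.

For (2), take the rows $1,2,6,7,11,12,15,16,18$ and the columns $7$, $12$, $16$, $19$, $21$, $22$, $23$. Now $g_3=1/48$, $g_4=1/96$, $D_8=14$, $D_9=16$, $\rho_4=2$ and $\theta=1$. Hence $S=25/24<8/7=\rho_1d_1$.
\end{proof}

\begin{table}[htb]
\[
\begin{array}{cc|rrrrrrr}
i&t_i&j=4&6&8&10&11&12&13\\ \hline
1&0&-270&&&&&2430&-2160\\
2&1&360&&&&-330&-2580&2550\\
3&4&-90&126&&&-36&&\\
4&5&&-144&&&504&&-360\\
5&12&&18&-30&&12&&\\
6&13&&&40&&-100&&60\\
7&16&&&-10&30&-20&&\\
8&17&&&&-45&&135&-90\\
9&19&&&&15&-30&15&
\end{array}
\]
\caption{A stress $w_{ij}$ on a $3$-free graph in the $13$-gon. Each row is an affine dependence among the $j$, and each column is one among the $t_i$.}
\label{table}
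\end{table}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume $n\ge15$. Consider a position of spread $\Delta$ that realizes the fan. Let $L$ be the largest even integer with $3L\le n-7$, so that $L\ge2$ and $3L\ge n-12$. For each $\sigma\in\{1,2,3\}$ we have a chain with
\[
i_{2l-1}=\sigma+3l-3,\quad i_{2l}=\sigma+3l-2,\quad c_l=\sigma+3l+1,\quad (P,Q,R)=(n-2,n-1,n).
\]
Write $e_i=x_i-x_{i+1}$. The product of the three values of $g_L$ is
\[
\prod_{i=1}^{3L}\frac{e_i}{e_{i+1}+e_{i+2}}\le
\prod_{i=1}^{3L}\frac{e_i}{2\sqrt{e_{i+1}e_{i+2}}}
=2^{-3L}\frac{e_1}{e_{3L+1}}\sqrt{\frac{e_2}{e_{3L+2}}}\le2^{-3L}\Delta^{3/2}.
\]
So one of the chains has $g_L\le2^{-L}\Delta^{1/2}$. For that chain, each of the numbers
\[
\rho_L,\qquad\theta,\qquad\frac{D_{2L}}{d_1},\qquad\frac{D_{2L+1}}{d_1},\qquad
\frac{g_{L-1}+g_L}{g_L}=\frac{d_{2L-1}+d_{2L}}{d_{2L-1}}
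\]
is at most $\Delta$. Theorem~\ref{thm:chain} and \eqref{eq:S} give
\[
1<\rho_1<S/d_1\le2\Delta^3g_L\le2^{1-L}\Delta^{7/2}.
\]
Hence $\Delta>2^{2(L-1)/7}\ge2^{2(n-15)/21}\ge2^{(n-15)/11}$.
\end{proof}

\section{Realizability with geometric gaps}\label{sec:real}

\subsection{Ratio at least $2n$}
Consider a subgraph of $E_n$ with a sign on each edge. Call an edge \emph{terminal at} an endpoint $v$ if no longer edge at $v$ has the opposite sign, and \emph{inner} if it is terminal at neither endpoint. We say that $(i,j)$ \emph{covers} the column $c$ if $i<c<j$.

\begin{lemma}\label{lemma:cycle}
If a signed subgraph of $E_n$ has no monochromatic $3$-crossing, then no cycle of inner edges has alternating signs.
\end{lemma}

\begin{proof}
Direct the positive edges from columns to rows, and the negative ones from rows to columns. Alternating cycles become directed cycles. We first prove the following, by induction on the length of the path.

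\smallskip
\emph{Claim. Let $\pi$ be a simple directed path of inner edges from a column $s$ to a different column $s'$. Then $s$ and $s'$ are both covered by some edge of the graph that starts at a row of $\pi$, and that is positive if $s<s'$ and negative if $s>s'$.}
\smallskip

Let $r$ be the smallest row of $\pi$. It is smaller than all the columns of $\pi$. Write $\pi$ as a path $\pi_1$ from $s$ to $c$, followed by $c\to r\to c'$, followed by a path $\pi_2$ from $c'$ to $s'$. The paths $\pi_1$ and $\pi_2$ may be trivial. Changing all signs reverses $\pi$ and preserves the claim, so we may assume $c<c'$. Since the positive edge $(r,c)$ and the negative edge $(r,c')$ are inner, the graph contains
\begin{itemize}
\item a negative edge $(p,c)$ with $p<r$,
\item a positive edge $(p',c')$ with $p'<r$, and
\item a positive edge $(r,b)$ with $b>c'$.
\end{itemize}

If $s\ge c'$, induction applied to $\pi_1$ gives a negative edge that starts after $r$ and covers $c$ and $c'$. It forms a negative $3$-crossing with $(p,c)$ and $(r,c')$. If $s'\ge b$, induction applied to $\pi_2$ gives a positive edge that starts after $r$ and covers $c'$ and $b$. It forms a positive $3$-crossing with $(p',c')$ and $(r,b)$. Hence $s<c'$ and $s'<b$.

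Now, if $s<s'$ then $(r,b)$ is the edge we want. If $s'<s$ then $s'<s<c'$, and induction applied to $\pi_2$ gives a negative edge covering $s'$ and $c'$, hence also $s$. This proves the claim.

Finally, consider a directed cycle of inner edges, with smallest row $r$, and let $c\to r\to c'$ be its edges at $r$. Again we may assume $c<c'$, and there is a negative edge $(p,c)$ with $p<r$. The rest of the cycle is a path from $c'$ to $c$. By the claim, some negative edge starts after $r$ and covers $c$ and $c'$. It forms a negative $3$-crossing with $(p,c)$ and $(r,c')$.
\end{proof}

\begin{proposition}\label{prop:large}
If $N\ge2n$, the position $x_i=N^{-i}$, $y_j=N^j$ realizes $\OvAss2n$ as a fan.
\end{proposition}

\begin{proof}
Suppose that $w$ is a nonzero stress with no monochromatic $3$-crossing, and direct its support as in the previous proof. By \eqref{eq:stress}, $|w|$ is a circulation. Write it as a positive combination of simple directed cycles, with coefficients adding up to $\Lambda>0$. Let $\tau_v$ be the sum of $|w_e|$ over the edges that are terminal at $v$. By Lemma~\ref{lemma:cycle}, $\Lambda\le\sum_v\tau_v$.

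Fix a vertex $v$ of the support, and for each edge $e$ at $v$ let $z_e>0$ be the parameter of its other endpoint. The edges terminal at $v$ all have the same sign, say positive, and they are longer than all the negative edges at $v$. Let $z$ be the largest $z_e$ of a negative edge. Terminal edges have $z_e\ge Nz$. Summing over the edges at $v$ and using \eqref{eq:stress},
\[
Nz\,\tau_v\le\sum_{w_e>0}w_ez_e=\sum_{w_e<0}|w_e|z_e\le z\Lambda .
\]
There are $2n-6$ vertices, so $\Lambda\le(2n-6)\Lambda/N<\Lambda$, a contradiction. Lemma~\ref{lemma:criterion} finishes the proof.
\end{proof}

\subsection{Independence for a constant ratio}
Put $a_i=x_{i-1}-x_i$, $b_j=y_{j+1}-y_j$ and $q=50$. The hypothesis of Theorem~\ref{thm:fifty} reads
\begin{equation}\label{eq:growth}
a_i\ge q\,a_{i+1},\qquad b_{j+1}\ge q\,b_j .
\end{equation}

\begin{theorem}\label{thm:indep}
In an ordered position satisfying \eqref{eq:growth}, every $3$-free subgraph of $E_n$ is independent.
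\end{theorem}

For the proof, suppose that $w$ is a nonzero stress whose support $T$ is $3$-free. Extend the parameters to $x_1>\dots>x_n$ and $y_1<\dots<y_n$ keeping \eqref{eq:growth}, and extend $w$ by zero. For $i,j\in[n]$ define
\[
G(i,j)=\sum_{i'\ge i,\ j'\le j}w_{i'j'},\qquad H(i,j)=\sum_{i'>i}a_{i'}G(i',j).
\]
The function $G$ is not identically zero, but it vanishes if $j\le i$, if $i=1$ or if $j=n$. The stress conditions have the following two consequences.

\begin{itemize}
\item[(C)] If column $j$ has no edge of $T$ from a row smaller than $r$, then
\[
G(r,j)=G(r,j-1)\quad\text{and}\quad H(r,j)=H(r,j-1).
\]
Indeed, the two differences are $\sum_iw_{ij}$ and $\sum_iw_{ij}(x_r-x_i)$.
\item[(R)] If row $i$ has no edge of $T$ to a column larger than $c$, then
\[
G(i,j)=G(i+1,j)\ \text{ for } j\ge c,\quad\text{and}\quad\sum_{j<c}b_jG(i,j)=\sum_{j<c}b_jG(i+1,j).
\]
Here the differences are $\sum_{j'}w_{ij'}$ and $\sum_{j'}w_{ij'}(y_c-y_{j'})$.
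\end{itemize}

We will show that $|G|$, suitably weighted, cannot attain its maximum. The weights come from sweeping $T$ from its last row to its first one.

Define sets $B_i\subset[i,n]$ as follows. Start with $B_n=\{n\}$. If row $i$ has edges and its longest edge is $(i,e)$, delete from $B_{i+1}$ all the elements smaller than $e$ except the largest of them. In any case add $i$, and call the result $B_i$. Thus $i,n\in B_i$. Cutting $[i,n]$ after each element of $B_i$ partitions it into intervals, the \emph{blocks at stage $i$}. For $j\ge i$, let $\beta(i,j)\in B_i$ be the last element of the block of $j$, and define the \emph{depth}
\[
\delta(i,j)=\#\{r:\ 1\le r<i,\ \beta(r,j)\ne\beta(r+1,j)\}.
\]
That is, the depth counts how many more times the block of $j$ will grow to the right.

\begin{lemma}\label{lemma:blocks}\leavevmode
\begin{enumerate}
\item If $(r,j)\in T$, and $c<j$ lies in the same block as $j$ at stage $r+1$, then column $c$ has no edge from a row smaller than $r$.
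\item At each stage the depth is constant on blocks. For $i<j$, both $\delta(i+1,j)$ and $\delta(i,j-1)$ belong to $\{\delta(i,j),\delta(i,j)+1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A block formed by a merge at stage $i$ has all its elements covered by the longest edge of row $i$. So in (1) there is an edge $(i',j')\in T$ with $r<i'<c<j<j'$. An edge $(p,c)$ with $p<r$ would form a $3$-crossing with $(r,j)$ and $(i',j')$.

In (2), the statement on $\delta(i+1,j)$ is clear. Blocks never split, so the depth is constant on them. It remains to consider $\delta(i,j-1)$ when $j-1\in B_i$. Whenever an element is deleted, so are all the smaller ones. Hence neither $\beta(\cdot,j-1)$ nor $\beta(\cdot,j)$ changes while $j-1$ survives. If $j-1$ is deleted, the first changes and the second may change, and from then on they coincide.
\end{proof}

Scale $w$ so that
\begin{equation}\label{eq:norm}
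\max_{i\le j}\ 3^{-\delta(i,j)}|G(i,j)|=1,
\end{equation}
and put
\[
\eta=\sum_{m\ge1}\Big(\frac3q\Big)^m=\frac3{47}<\frac1{15},\qquad
\zeta=\frac{2\eta q}{q-1}=\frac{300}{2303}<\frac2{15}.
\]
By \eqref{eq:growth} and Lemma~\ref{lemma:blocks}(2), for $i\le j$ we have
\begin{equation}\label{eq:tails}
|H(i,j)|\le\eta\,a_i\,3^{\delta(i,j)}\quad(i\ge2),\qquad
\Big|\sum_{j'<j}b_{j'}G(i,j')\Big|\le\eta\,b_j\,3^{\delta(i,j)}\quad(j<n).
\end{equation}
The key estimate says that $G$ is small at the end of every block.

\begin{lemma}\label{lemma:end}
If $p\in B_i$, then $|G(i,p)|\le\zeta\,3^{\delta(i,p)}$.
\end{lemma}

\begin{proof}
We may assume $i<p<n$, since otherwise $G(i,p)=0$. In this proof $s$ ranges over $[i,p]$. At all these stages $p\in B_s$, the depth $\delta(s,p)$ has a constant value $h$, and the block after $p$ is a constant interval $[p+1,p']$. No row $s<p$ has an edge beyond column $p'$, since such an edge would delete $p$.

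Let $e_s$ be the maximum of $p+1$ and all the columns adjacent to the rows $s,\dots,p-1$. Thus $p+1=e_p\le e_{p-1}\le\dots\le e_i\le p'$. By Lemma~\ref{lemma:blocks}(1), the columns strictly between $p$ and $e_s$ have no edges from rows smaller than $s$. So (C) gives
\begin{equation}\label{eq:C}
G(s,j)=G(s,p)\quad\text{and}\quad H(s,j)=H(s,p)\qquad\text{for } p\le j<e_s,
\end{equation}
while (R), applied to the rows $s,\dots,p-1$, gives
\begin{equation}\label{eq:R}
G(s,j)=G(p,j)\ \text{ for } j\ge e_s,\qquad \sum_{j<e_s}b_jG(s,j)=\sum_{p\le j<e_s}b_jG(p,j).
\end{equation}
Define
\[
V_s=\eta3^h\Big(\sum_{0\le m<p-s}q^{-m}+\sum_{0\le m<e_s-p-1}q^{-m}\Big),\qquad
U_s=V_s+\eta3^hq^{-(e_s-p-1)}.
\]
Both weakly increase as $s$ decreases, and $U_s\le\zeta3^h$. So it suffices to prove, by descending induction on $s$, that
\begin{equation}\label{eq:ind}
|G(p,j)|\le V_s\ \text{ for } p\le j<e_s,\qquad\text{and}\qquad |G(s,p)|\le U_s .
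\end{equation}
For $s=p$ this holds because $G(p,p)=0$.

Let $s<p$. The first bound is new only for $e_{s+1}\le j<e_s$. For such $j$, by \eqref{eq:R} we have $G(r,j)=G(p,j)$ for all $s<r\le p$. Hence the equation $H(s,j)=H(s,p)$ of \eqref{eq:C} becomes
\[
G(p,j)\sum_{s<r\le p}a_r=\sum_{s<r\le p}a_rG(r,p)-H(p,j).
\]
Since $\delta(p,j)\le h$, we have $|H(p,j)|\le\eta a_p3^h$ by \eqref{eq:tails}. Also $a_{s+1}\ge q^{p-s-1}a_p$. Therefore
\[
|G(p,j)|\le U_{s+1}+\eta3^hq^{-(p-s-1)}\le V_s,
\]
where the last step uses $e_{s+1}<e_s$.

For the second bound, \eqref{eq:C} and \eqref{eq:R} give
\[
G(s,p)\sum_{p\le j<e_s}b_j=\sum_{p\le j<e_s}b_jG(p,j)-\sum_{j<p}b_jG(s,j).
\]
The last sum has absolute value at most $\eta b_p3^h$ by \eqref{eq:tails}, and $b_{e_s-1}\ge q^{e_s-p-1}b_p$. Thus $|G(s,p)|\le V_s+\eta3^hq^{-(e_s-p-1)}=U_s$, which completes \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
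Let $(i,j)$ attain the maximum in \eqref{eq:norm}, and put $p=\beta(i,j)$ and $h=\delta(i,j)$. By Lemma~\ref{lemma:end} we have $j\notin B_i$, so $i<j<p$. By the same lemma, the difference $A=G(i,p)-G(i,j)$ satisfies
\[
|A|\ge(1-\zeta)3^h>\tfrac{13}{15}\,3^h .
\]
Since $G(1,p)-G(1,j)=0$, some row smaller than $i$ has an edge to a column in $[j+1,p]$. Let $r$ be the largest row smaller than $i$ that either has such an edge or satisfies $p\notin B_r$. For $r<s\le i$ we have
\[
\beta(s,j)=p,\qquad\delta(s,j)=\delta(s,p)=h,\qquad G(s,p)-G(s,j)=A .
\]

Suppose first that row $r$ has no edge to $[j+1,p]$. Then also $G(r,p)-G(r,j)=A$. But $p\notin B_r$, so $\delta(r,j)=\delta(r,p)=h-1$. Now \eqref{eq:norm} gives $|A|\le\frac23\,3^h$, a contradiction.

So row $r$ has an edge to $[j+1,p]$. Let $[p_0+1,p]$ be the block of $j$ at stage $r+1$. It is not the first block $\{r+1\}$, so $p_0\in B_{r+1}$. Also $\delta(r+1,p_0)\le h+1$. By Lemma~\ref{lemma:blocks}(1), the columns $p_0+1,\dots,j$ have no edges from rows smaller than $r$. By (C) we get $H(r,j)=H(r,p_0)$, that is,
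\[
a_{r+1}G(r+1,j)+H(r+1,j)=a_{r+1}G(r+1,p_0)+H(r+1,p_0).
\]
Lemma~\ref{lemma:end} and \eqref{eq:tails} give $|G(r+1,j)|\le(3\zeta+3\eta+\eta)3^h$. Applying Lemma~\ref{lemma:end} once more, now to $G(r+1,p)$, we obtain
\[
|A|\le(4\zeta+4\eta)3^h<\tfrac{12}{15}\,3^h,
\]
again a contradiction.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:fifty} and of the upper bound in Theorem~\ref{thm:main}]
The ordered positions satisfying \eqref{eq:growth} form a convex set. By Theorem~\ref{thm:indep}, all $2$-triangulations are bases at every point of it. The set contains the position of Proposition~\ref{prop:large} with $N=\max\{50,2n\}$. By Lemma~\ref{lemma:cont}, all of its points realize the fan. One of them is $x_i=50^{-i}$, $y_j=50^j$, whose spread is $1+50+\dots+50^{n-5}<50^{n-4}$.
\end{proof}

Bipartite hyperconnectivity is defined for arbitrary vectors $p_i,p'_j\in\R^2$ in place of $(1,x_i)$ and $(1,y_j)$. This extra freedom does not help.

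\begin{corollary}\label{cor:integer}
For $n\ge7$, let $M(n)$ be the least $M$ such that the bipartite hyperconnectivity matrix of some vectors in $\Z^2\cap[-M,M]^2$ realizes $\OvAss2n$ as a fan. Then
\[
\tfrac12\,2^{(n-15)/44}\le M(n)\le 50^{\,n-4}.
\]
\end{corollary}

\begin{proof}
For the upper bound take $x_i=50^{\,n-3-i}$ and $y_j=50^{\,j-4}$.

For the lower bound, note that the ``only if'' part of Lemma~\ref{lemma:criterion} holds for arbitrary vectors, with the same proof. Fix a nonzero linear dependence $\nu$ among $p'_{n-2},p'_{n-1},p'_n$, and let $u$ be any nonzero linear dependence among $p_a,p_b,p_c$, with $a<b<c$. These three rows and three columns contain a single $3$-crossing, and it must be monochromatic for $u\otimes\nu$. So $u$ has no zero entry, and its signs agree with those of $\nu$ or of $-\nu$.

Write $|ab|=\det(p_a,p_b)$. Since $u$ was arbitrary, these determinants are nonzero, and $u$ is proportional to $(|bc|,-|ac|,|ab|)$. Hence the signs of $|ab|\,|ac|$ and of $|ac|\,|bc|$ do not depend on the triple. The product of $|ab|\,|ac|$ over the triples $123$, $124$, $134$ is a square, and so is the product of $|ac|\,|bc|$ over $124$, $134$, $234$. So both signs are positive, and all the $|ab|$ with $a<b$ have the same sign.

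With $m=n-3$, it follows that a linear map and positive rescalings take the $p_i$ to the vectors $(1,x_i)$, where
\[
x_i=\frac{|im|}{|1i|+|im|}.
\]
These numbers decrease strictly from $1$ to $0$ and have denominators at most $4M^2$, so their spread is at most $16M^4$. The same argument, using the rows $1,2,3$, turns the $p'_j$ into an increasing sequence of spread at most $16M^4$. These operations preserve the sign patterns of stresses. By Lemma~\ref{lemma:criterion} the resulting ordered position realizes the fan, so $16M^4\ge2^{(n-15)/11}$.
\end{proof}

\subsection{Rectangular diagrams and open cases}
Generic independence is proved in \cite[Section~4]{Crespo} for all Ferrers diagrams, of which $E_n$ is the staircase case. A chain of length $L$ uses $L$ corners of the staircase. In a rectangle, which has only one corner, the spacing really is irrelevant.

\begin{proposition}\label{prop:rect}
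Let the position be any ordered one, and let $w$ be a nonzero stress supported on $I\times J$ with $\max I<\min J$. Then $w$ has a monochromatic $3$-crossing.
\end{proposition}

\begin{proof}
Define $G$ from $w$ as before, and put
\[
F(r,c)=\sum_{i>r,\ j<c}a_ib_jG(i,j)=\sum_{i>r,\ j<c}w_{ij}\,|x_i-x_r|\,|y_j-y_c| .
\]
By \eqref{eq:stress}, the last sum has the same value over each of the four open quadrants at $(r,c)$, and $\sum_{r<i,\,c>j}w_{rc}=G(i,j)$. Hence
\[
\sum_{r,c}w_{rc}F(r,c)=\sum_{i,j}a_ib_jG(i,j)^2>0 .
\]
After possibly negating $w$, some edge $(r,c)$ has $w_{rc}>0$ and $F(r,c)>0$. So each quadrant at $(r,c)$ contains a positive edge. Choose one with $i<r$, $j<c$ and one with $i>r$, $j>c$. Since $\max I<\min J$, they form a $3$-crossing with $(r,c)$.
\end{proof}

Thus order alone suffices for diagrams with one corner and, by Table~\ref{table}, not for diagrams with four. We do not know what happens with two or three corners. We also do not know whether the fans of Theorem~\ref{thm:fifty} are polytopal. Finally, our counterexamples are specific to the bipartite matrix, and do not decide the analogous conjecture for the moment curve in $\R^4$ \cite[Conjecture~1.6]{CreSan:Multi}.

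\begin{thebibliography}{99}

\bibitem{Crespo} Luis Crespo Ruiz, Realizations of multiassociahedra via bipartite rigidity, arXiv:2303.15776, 2023.

\bibitem{CreSan:moment} Luis Crespo Ruiz, Francisco Santos, Bar-and-joint rigidity on the moment curve coincides with cofactor rigidity on a conic, \emph{Combinatorial Theory} \textbf{3}(1) (2023), \#15.

\bibitem{CreSan:Multi} Luis Crespo Ruiz, Francisco Santos, Realizations of multiassociahedra via rigidity, arXiv:2212.14265.

\bibitem{triangbook} Jes\'us A. De Loera, J\"org Rambau, Francisco Santos, \emph{Triangulations: Structures for Algorithms and Applications}, Springer, 2010.

\bibitem{Jonsson} Jakob Jonsson, Generalized triangulations and diagonal-free subsets of stack polyominoes, \emph{J. Combin. Theory Ser. A} \textbf{112} (2005), 117--142.

\bibitem{Kalai} Gil Kalai, Hyperconnectivity of graphs, \emph{Graphs Combin.} \textbf{1} (1985), 65--79.

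\bibitem{KNN} Gil Kalai, Eran Nevo, Isabella Novik, Bipartite rigidity, \emph{Trans. Amer. Math. Soc.} \textbf{368} (2016), 5515--5545.

\bibitem{KnuMil} Allen Knutson, Ezra Miller, Subword complexes in Coxeter groups, \emph{Adv. Math.} \textbf{184} (2004), 161--176.

\bibitem{Manneville} Thibault Manneville, Fan realizations for some $2$-associahedra, \emph{Exp. Math.} \textbf{27}(4), 377--394; arXiv:1608.08491.

\bibitem{Stump} Christian Stump, A new perspective on $k$-triangulations, \emph{J. Combin. Theory Ser. A} \textbf{118} (2011), 1794--1800.

\end{thebibliography}
\end{document}
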